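# Negative Stepsizes Give Multiplicative Weights an Accelerated Last-Iterate Rate in Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative weights update (MWU) solves zero-sum games on average, but its iterates cycle or diverge. The usual remedy is optimism. With a constant stepsize, optimism restores convergence, yet it provably gives no game-independent last-iterate rate. We show that unmodified MWU attains such a rate if its stepsizes may be negative.

For every horizon $T$ we construct a deterministic schedule, depending only on $T$, with the following guarantee. In every $m\times n$ zero-sum game with payoffs in $[0,1]$, the $T$-th iterate from the uniform start has duality gap $O(\log(mn)\,T^{-0.559})$, given exact payoff vectors. This is faster than the $T^{-1/2}$ last-iterate rate of extragradient and optimistic gradient descent with constant stepsizes. A single infinite schedule attains the same rate, up to a logarithm, at geometrically spaced times, and along those times MWU converges to an equilibrium. We also prove that negative stepsizes are necessary for any uniform rate, and that unbounded stepsizes are necessary to beat $T^{-1/2}$.

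The schedules belong to the slingshot family of Shugart and Altschuler. The analysis has two main ingredients: a silver stepsize recursion that is valid in the entropic geometry, and a continuation argument that overcomes MWU's inability to forget its past.

## 1 Introduction

Consider the zero-sum game
$$\min_{x\in\Delta_m}\ \max_{y\in\Delta_n}\ x^\top Ay,\qquad A\in[0,1]^{m\times n},$$
where $\Delta_m,\Delta_n$ are probability simplices. We measure error by the duality gap
$$\mathrm{Gap}(x,y):=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
The basic algorithm for this problem is the multiplicative weights update [2, 13]:
$$x_{t+1}\propto x_t\odot\exp(-\alpha_tAy_t),\qquad y_{t+1}\propto y_t\odot\exp(\beta_tA^\top x_t).\tag{1.1}$$
Products and exponentials are entrywise. Each player needs only its own payoff vector, and the time averages approach equilibrium at a rate that depends logarithmically on $m$ and $n$.

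The iterates themselves behave badly. They are recurrent in continuous time [19], and in discrete time they are repelled from interior equilibria [3]. Adding optimism gives convergence, at a rate depending on the game [11, 24]. That dependence cannot be removed: Cai et al. [5] showed that constant-stepsize optimistic MWU can have a constant gap at arbitrarily late times, already in $2\times2$ games. They traced this to a lack of *forgetfulness*. The current strategy is a function of the sum of all past payoffs, so an action that was bad for a long time takes a long time to return.

Shugart and Altschuler [22] recently showed that gradient-descent-ascent converges on unconstrained convex-concave problems once some stepsizes are negative. They asked whether this extends to constrained domains, and whether their *slingshot* schedules can be accelerated using silver stepsizes [1]. MWU is a demanding test for both questions. For gradient-descent-ascent, it was enough to match what optimism achieves. For MWU, that would not give a uniform rate.

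### 1.1 Contribution: a uniform and accelerated rate for MWU

Throughout, let
$$\rho:=1+\sqrt2,\qquad p:=\log_2\rho=1.2715\ldots,\qquad \nu:=\frac{p}{1+p}=0.5597\ldots$$
Let $D\ge1$ be any number such that every entry of $x_0$ and $y_0$ is at least $e^{-D}$. For the uniform start one may take $D=\max\{1,\log m,\log n\}$. The letter $C$ denotes universal constants.

**Theorem 1.1 (Last-iterate rate).** For every $T\ge1$ there are real stepsizes $(\alpha_t,\beta_t)_{t<T}$, depending only on $T$, such that for all $m,n$, all $A\in[0,1]^{m\times n}$ and all fully mixed $x_0,y_0$, the iterates (1.1) satisfy
$$\mathrm{Gap}(x_T,y_T)\le C\,D\,T^{-\nu}.$$

**Theorem 1.2 (One infinite schedule).** There are an infinite schedule and times $T_1<T_2<\cdots$, with $T_{k+1}\le CT_k$, such that for every game and initialization as above,
$$\mathrm{Gap}(x_{T_k},y_{T_k})\le C\,D\,T_k^{-\nu}\log T_k .$$
Moreover, $(x_{T_k},y_{T_k})$ converges to a Nash equilibrium.

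Neither theorem assumes a unique equilibrium, an interior equilibrium, or a condition number. Lemma 2.1 gives a converse: no nonnegative schedule has a uniform rate, and no bounded schedule beats $T^{-1/2}$. Section 5 proves an unaccelerated $\tilde O(T^{-1/2})$ rate for follow-the-regularized-leader with any bounded strongly convex regularizer, in bi-affine games on compact convex sets.

These guarantees concern the prescribed times only, and require both players to follow the schedule with exact payoff vectors. We make no claim about the other iterates or about regret. We also do not claim that $\nu$ is optimal. Algorithms that alter the update reach $\tilde O(1/T)$; see Table 1.

| Algorithm | Game-independent last-iterate gap | Reference |
|---|---|---|
| MWU, nonnegative or symmetric stepsizes | none | [3], Lemma 2.1 |
| **MWU, slingshot stepsizes** | $O(\log(mn)\,T^{-0.559})$ | Theorem 1.1 |
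| Optimistic MWU, constant stepsize | none | [5] |
| Projected extragradient or optimistic gradient, constant stepsize | $\mathrm{poly}(m,n)\,T^{-1/2}$ | [7] |
| Optimistic MWU with added regularization or built-in averaging | $\tilde O(1/T)$ | [8, 9] |

*Table 1: Last-iterate guarantees for zero-sum matrix games.*

### 1.2 Slingshot pairs

Our schedules are built from pairs of iterations. An *$x$-pair* with *pullback* $b>0$ and *step* $h>0$ is
$$(\alpha_{2t},\beta_{2t})=(0,\,b),\qquad(\alpha_{2t+1},\beta_{2t+1})=(h,\,-b).$$
A *$y$-pair* exchanges the roles of $\alpha$ and $\beta$. Both satisfy the sign conditions that define slingshot schedules in [22].

**Observation 1.3 (A pair is a mirror descent step).** An $x$-pair sends $(x,y)$ to $(x^+,y)$, where
$$x^+\propto x\odot\exp(-h\nabla\Phi(x)),\qquad \Phi(x):=\frac1b\log\sum_jy_j\,e^{b(A^\top x)_j}.\tag{1.2}$$

Indeed, the first iteration fixes $x$ and moves $y$ to
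$$\hat y(x)\propto y\odot\exp(bA^\top x).$$
The second updates $x$ using $A\hat y(x)=\nabla\Phi(x)$. Since the two updates are simultaneous, the negative step of the $y$-player still sees the old $x$. It therefore restores $y$ exactly, however large $b$ is.

### 1.3 Plausibility argument

**The first player.** Suppose $y$ is uniform and $b\approx1/\varepsilon$. Ignoring logarithms, $\Phi$ is within $\varepsilon$ of the worst-case loss $\max_j(A^\top x)_j$. Mirror descent minimizes $\Phi$ to accuracy $\varepsilon$ once its steps sum to $1/\varepsilon$. With the safe step $h=1/b$, this takes $\varepsilon^{-2}$ pairs.

**Acceleration.** In Euclidean space, $N$ silver steps can safely sum to about $N^p/b$. The relative entropy is nearly a squared Euclidean norm as long as the steps sum to much less than one. We show that the silver recursion survives up to that scale. Each unit of total step then costs $b^{1/p}$ pairs, for a total of $\varepsilon^{-1-1/p}=\varepsilon^{-1/\nu}$.

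**The second player.** Repeating this argument with $y$-pairs fails, because the $x$-player remembers. Its log-weights now contain $-AY$, where $Y$ is a weighted sum of past strategies of mass $|Y|\approx1/\varepsilon$. A pullback of size $b$ makes it respond to the mixture
$$\frac{Y+by}{|Y|+b}.$$
So $y$-pairs make this mixture nearly optimal, which says little about $y$ itself. Taking $b\approx\varepsilon^{-2}$ would drown out $Y$, but the cost would rise to $\varepsilon^{-1-2/p}$, worse than $\varepsilon^{-2}$.

We instead increase $b$ geometrically. After each increase, the previous mixture can be recovered by moving $y$ only $O(|Y|/b)$ in relative entropy. The total step needed therefore shrinks about as fast as $b$ grows. With silver steps, the costs of these stages form a convergent geometric series.

### 1.4 Related work

**Stepsize schedules for min-max problems.** Pairing a positive step with a negative one, and the two-step viewpoint, come from [22]. That paper treats unconstrained problems, and its acceleration on bilinear objectives uses Chebyshev polynomials. Wu et al. [25] accelerate extragradient on biaffine problems by power-law stepsizes. Both arguments rely on linear dynamics, whereas (1.1) is nonlinear. In matrix games, alternating projected gradient steps with a constant stepsize converge on average but not in the last iterate [20].

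**Last iterates of optimistic MWU.** Following [5], the slow behavior of optimistic MWU has been studied further in [6, 17]. Uniform rates have been obtained by changing the algorithm, for example by regularizing the game [9] or by playing running averages [8]. The Euclidean rate $T^{-1/2}$ in Table 1 is tight for constant-stepsize extragradient on bilinear problems [14].

**Smoothing and look-ahead.** The function $\Phi$ is Nesterov's entropic smoothing [21], and also the penalty function of the exponential multiplier method [23]. Descent against a best-responding opponent is known as exploitability descent [18]. Fasoulakis et al. [12] add an explicit look-ahead with a large learning rate to MWU and prove last-iterate convergence. Here the look-ahead is produced by stepsizes alone. Comparison points that mix in the current iterate, as in §4, also appear in the analysis of subgradient methods [26].

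**Silver stepsizes.** Placing a long step between two copies of a schedule is due to Altschuler and Parrilo [1]. Our induction follows the composition arguments of [15, 27]. A proximal version appears in [4], and the exponent $p$ is sharp for deterministic Euclidean schedules [16]. These arguments use inner-product identities. Section 3 shows that approximate symmetry of the relative entropy is enough.

## 2 Preliminaries

### 2.1 Notation

Let $v$ be the value of the game. For a nonnegative vector $X$, let $|X|$ be the sum of its entries, and define its *exploitability*
$$\mathrm{ex}(X):=\max_j(A^\top X)_j-v|X|.$$
This function is nonnegative, subadditive and positively homogeneous. It vanishes at every optimal strategy $x^*$.

Replacing $A$ by $\mathbf 1\mathbf 1^\top-A^\top$ exchanges the players. So every statement about $x$-pairs has a mirror image for $y$-pairs. The duality gap is the sum of the two players' exploitabilities.

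We write $\mathrm{KL}(r\|x):=\sum_ir_i\log(r_i/x_i)$. Also, $\mathrm{Var}_x(g)$ is the variance of $g_i$ when $i$ is drawn from $x$, and similarly for $\mathrm{Cov}_x$.

### 2.2 Failure of MWU with standard stepsizes

The next lemma is a quantitative form of the determinant argument in [22] and the volume argument in [10].

**Lemma 2.1 (Opposite signs are necessary).** Fix real stepsizes $(\alpha_t,\beta_t)_{t<T}$, and let $S:=\sum_{t<T}\max\{0,-\alpha_t\beta_t\}$. There are a game $A\in[0,1]^{2\times2}$ and initial strategies with all entries at least $1/9$ such that
$$\mathrm{Gap}(x_T,y_T)\ge\frac1{4\sqrt{1+S}}.$$

*Proof.* Let $\sigma:=(1+S)^{-1/2}$ and
$$A:=\frac12\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}.$$
Let $\xi$ and $\eta$ be half the log-odds of the two players' first actions. The gap equals $\frac\sigma2(|\tanh\xi|+|\tanh\eta|)$, and iteration $t$ is the map
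$$\xi'=\xi-\tfrac{\alpha_t\sigma}2\tanh\eta,\qquad \eta'=\eta+\tfrac{\beta_t\sigma}2\tanh\xi .$$
Its Jacobian determinant is
$$1+\tfrac14\alpha_t\beta_t\sigma^2\operatorname{sech}^2\xi\operatorname{sech}^2\eta\ \ge\ 1-\tfrac14\sigma^2\max\{0,-\alpha_t\beta_t\}\ >\ 0 .$$
The map is injective: for fixed $\eta'$, substituting $\eta=\eta'-\frac{\beta_t\sigma}2\tanh\xi$ makes $\xi'$ a function of $\xi$ whose derivative is this determinant.

Hence the image of $[-1,1]^2$ after $T$ iterations has area at least $4(1-\sigma^2S/4)\ge3$. It is therefore not contained in $[-0.8,0.8]^2$, so some final gap is at least $\frac\sigma2\tanh(0.8)\ge\sigma/4$. Strategies in $[-1,1]^2$ have entries at least $1/(1+e^2)\ge1/9$. ∎

For nonnegative schedules, and for symmetric ones ($\alpha_t=\beta_t$), we have $S=0$. Their worst-case gap is at least $1/4$ at every time. For uniformly bounded stepsizes we have $S=O(T)$, so the worst-case gap is $\Omega(T^{-1/2})$.

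### 2.3 Exponential tilts

**Lemma 2.2.** Let $x$ be fully mixed, and let the entries of $a\in\mathbb R^m$ lie in $[0,\delta]$. Put $x(s)\propto x\odot e^{-sa}$ and $x':=x(1)$. For all $g\in\mathbb R^m$, $r\in\Delta_m$ and $s,s'\in[0,1]$:

1. $\mathrm{Var}_{x(s)}(g)\le e^\delta\,\mathrm{Var}_{x(s')}(g)$.
2. $\langle g,x-x'\rangle=\int_0^1\mathrm{Cov}_{x(s)}(g,a)\,ds$.
3. $\mathrm{KL}(x\|x')=\int_0^1(1-s)\mathrm{Var}_{x(s)}(a)\,ds\le\frac12e^\delta\,\mathrm{Var}_x(a)$.
4. $\mathrm{KL}(x'\|x)\le e^\delta\,\mathrm{KL}(x\|x')$.
5. $\langle a,x-r\rangle=\mathrm{KL}(r\|x)-\mathrm{KL}(r\|x')+\mathrm{KL}(x\|x')$.

*Proof.* Entrywise, $x(s)\le e^\delta x(s')$. Since $\mathrm{Var}_x(g)=\min_c\sum_ix_i(g_i-c)^2$, part 1 follows. Part 2 follows by differentiating $\langle g,x(s)\rangle$.

Let $\Lambda(s):=\log\sum_ix_ie^{-sa_i}$, so that $\Lambda'(s)=-\langle a,x(s)\rangle$ and $\Lambda''(s)=\mathrm{Var}_{x(s)}(a)$. Then
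$$\mathrm{KL}(x\|x')=\Lambda(1)-\Lambda'(0)=\int_0^1(1-s)\Lambda''(s)\,ds,$$
$$\mathrm{KL}(x'\|x)=\Lambda'(1)-\Lambda(1)=\int_0^1(1-s)\Lambda''(1-s)\,ds.$$
With part 1, this gives parts 3 and 4. Finally, $\mathrm{KL}(r\|x')-\mathrm{KL}(r\|x)=\langle a,r\rangle+\Lambda(1)$. Subtracting this identity from its instance $r=x$ gives part 5. ∎

## 3 Silver stepsizes in the entropic geometry

Fix a fully mixed $y$ and a pullback $b\ge5$, and let $\Phi$ be as in (1.2). This function is convex, and $\nabla\Phi(x)=A\hat y(x)\in[0,1]^m$.

**Definition 3.1 (Entropic silver schedule).** Let $\pi_0:=(1/b)$. Given a list of steps $\pi_k$ with sum $H_k$, define the concatenation
$$\pi_{k+1}:=\big(\pi_k,\ \rho^{-1}e^{-3H_k}H_k,\ \pi_k\big).$$
For a *target* $\tau\ge1$, let $\pi(b,\tau):=\pi_K$, where $K$ is the least index with $H_K\ge\tau$.

While $H_k$ is small, it grows by nearly the silver ratio $\rho$ each time the length doubles. The factor $e^{-3H_k}$ turns the long steps off once the geometry is no longer nearly Euclidean.

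**Lemma 3.2 (Length).** The schedule $\pi(b,\tau)$ has sum in $[\tau,\rho\tau)$ and length $\Theta(\tau b^{1/p})$.

*Proof.* We have $2H_k\le H_{k+1}\le\rho H_k$ and $H_0<1$, which gives the claim about the sum. The length is $2^{K+1}-1$.

Let $K_1$ be the least index with $H_{K_1}\ge1$. Then $H_{K_1}<\rho$ and $\sum_{k<K_1}H_k<2$. Since $2+\rho^{-1}=\rho$, Jensen's inequality gives
$$H_{k+1}/H_k=2+\rho^{-1}e^{-3H_k}\ge\rho\, e^{-3H_k/\rho^2}\ge\rho\, e^{-H_k}.$$
Thus $e^{-2}\rho^{K_1}/b\le H_{K_1}\le\rho^{K_1}/b$, and so $2^{K_1}=\Theta(b^{1/p})$.

For $k\ge K_1$ we have $2\le H_{k+1}/H_k\le2\exp(e^{-3H_k})$, and $\sum_{k\ge K_1}e^{-3H_k}<1$. Hence $2^{K-K_1}=\Theta(\tau)$. ∎

A *run* with positive steps $h_0,\dots,h_{N-1}$ is a sequence of fully mixed strategies satisfying $u_{i+1}\propto u_i\odot\exp(-h_i\nabla\Phi(u_i))$. Write $H:=\sum_ih_i$, and let
$$\ell_i(r):=\Phi(u_i)+\langle\nabla\Phi(u_i),r-u_i\rangle\le\Phi(r).$$

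**Proposition 3.3 (Progress of a run).** Every run with steps $\pi_k$ satisfies
$$H\Phi(u_N)+\mathrm{KL}(r\|u_N)-\mathrm{KL}(r\|u_0)\le\sum_{i<N}h_i\ell_i(r)\qquad\text{for all }r\in\Delta_m.\tag{3.1}$$

This is the usual guarantee for mirror descent with short steps. The point is that it holds for the much longer steps of $\pi_k$.

### 3.1 Proof of Proposition 3.3

Define the *surplus* of a run by
$$\Sigma:=\sum_{i<N}\Big[h_i\big(\Phi(u_i)-\Phi(u_N)\big)-\mathrm{KL}(u_i\|u_{i+1})\Big].$$
Summing Lemma 2.2(5) over the steps shows that every run satisfies
$$H\Phi(u_N)+\Sigma+\mathrm{KL}(r\|u_N)-\mathrm{KL}(r\|u_0)=\sum_{i<N}h_i\ell_i(r)\le H\Phi(r).\tag{3.2}$$
So it suffices to show $\Sigma\ge0$. Put $V(u):=\mathrm{Var}_u(\nabla\Phi(u))$. We prove by induction on $k$ the stronger claim that every run with steps $\pi_k$ satisfies
$$\Sigma\ge\tfrac12\,e^{-5H_k}H_k^2\,V(u_N).\tag{3.3}$$

**Base case.** There is one step $h=1/b\le1/5$. Write $g_i:=\nabla\Phi(u_i)$, $\hat y_i:=\hat y(u_i)$ and $\omega:=\|g_1-g_0\|_\infty$. Since $A$ has entries in $[0,1]$, we have $\omega\le\frac12\|\hat y_1-\hat y_0\|_1$. A direct computation and Pinsker's inequality give
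$$\Phi(u_0)-\Phi(u_1)-\langle g_1,u_0-u_1\rangle=\tfrac1b\,\mathrm{KL}(\hat y_1\|\hat y_0)\ge2h\omega^2 .$$
Let $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ refer to the tilt of $u_0$ by $shg_0$. Then
$$2\,\mathrm{Cov}_s(g_1,g_0)\ge\mathrm{Var}_s(g_0)+\mathrm{Var}_s(g_1)-\omega^2.$$
Combining these two bounds with Lemma 2.2(2, 3) yields
$$\frac{\Sigma}{h^2}\ge\frac12\int_0^1\mathrm{Var}_s(g_1)\,ds+\int_0^1\big(s-\tfrac12\big)\mathrm{Var}_s(g_0)\,ds+\frac32\omega^2 .$$

By Lemma 2.2(1), the first term is at least $\frac12(1-h)V(u_1)$. The same lemma gives
$$|\mathrm{Var}_s(g_0)-\mathrm{Var}_1(g_0)|\le2h\,\mathrm{Var}_1(g_0)\le4h\big(V(u_1)+\omega^2\big).$$
Since $\int_0^1(s-\frac12)\,ds=0$ and $\int_0^1|s-\frac12|\,ds=\frac14$, the second term is at least $-h(V(u_1)+\omega^2)$. Therefore $\Sigma\ge\frac12(1-3h)h^2V(u_1)$. This proves (3.3), because $1-3h\ge e^{-5h}$ on $[0,1/5]$.

**Inductive step.** Consider a run with steps $\pi_{k+1}$, and abbreviate
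$$H:=H_k,\qquad\theta:=\rho^{-1}e^{-3H},\qquad q:=e^{-2H}.$$
The middle step is $\theta H$. Let $z$ be the point before that step, $z^+$ the point after it, and $w$ the final point. Let $\Sigma_1,\Sigma_2$ be the surpluses of the two copies of $\pi_k$, and put
$$\Delta:=\Phi(z)-\Phi(w),\qquad \Gamma:=\mathrm{KL}(z\|z^+),\qquad\Xi:=\Sigma_2-\Gamma .$$
By the definition of surplus,
$$\Sigma=\Sigma_1+(1+\theta)H\Delta+\Xi.\tag{3.4}$$

We bound $\Delta$ by applying (3.2) twice. For the second copy of $\pi_k$, the choice $r=z$ gives
$$\mathrm{KL}(z\|w)\le H\Delta-\Xi .$$
The run from $z$ to $w$ has surplus $\theta H\Delta+\Xi$. For this run, the choice $r=w$ gives
$$\theta H\Delta+\Xi\le\mathrm{KL}(w\|z).$$
Now $w$ is a tilt of $z$ by a vector with entries in $[0,2H]$. So Lemma 2.2(4) gives $q\,\mathrm{KL}(w\|z)\le\mathrm{KL}(z\|w)$. Chaining the three inequalities,
$$(1-q\theta)H\Delta\ge(1+q)\,\Xi .$$
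Substituting into (3.4),
$$\Sigma\ge\Sigma_1+M(\Sigma_2-\Gamma),\qquad M:=\frac{2+\theta+q}{1-q\theta}.\tag{3.5}$$

We claim that
$$\rho^2e^{-5H}\le M\le\rho^2.\tag{3.6}$$
Let $\theta_0:=\rho^{-1}=\sqrt2-1$, so that $(3+\theta_0)/(1-\theta_0)=\rho^2$. The upper bound holds because $\theta\le\theta_0$ and $q\le1$. For the lower bound, Jensen's inequality gives
$$2+\theta+q\ge(3+\theta_0)\exp\Big(-\tfrac{3\theta_0+2}{3+\theta_0}H\Big)\ge(3+\theta_0)e^{-H}.$$
Also, since $5\theta_0/(1-\theta_0)=5/\sqrt2<4$,
$$1-q\theta=1-\theta_0e^{-5H}\le1-\theta_0+5\theta_0H\le(1-\theta_0)e^{4H}.$$
This proves (3.6).

The surplus of the first copy pays for the long step. Indeed, by Lemma 2.2(3), (3.6) and the inductive hypothesis,
$$M\Gamma\le\rho^2\cdot\tfrac12e^{H}\theta^2H^2V(z)=\tfrac12e^{-5H}H^2V(z)\le\Sigma_1 .$$
So (3.5) and the inductive hypothesis for the second copy give
$$\Sigma\ge M\Sigma_2\ge\tfrac12e^{-10H}(\rho H)^2V(w)\ge\tfrac12e^{-5H_{k+1}}H_{k+1}^2V(w).$$
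The last step uses $2H\le H_{k+1}\le\rho H$. This completes the induction. ∎

## 4 Convergence of both players

### 4.1 Histories

Define the *histories* $X_t:=\sum_{s<t}\beta_sx_s$ and $Y_t:=\sum_{s<t}\alpha_sy_s$. They determine the state of MWU:
$$x_t\propto x_0\odot e^{-AY_t},\qquad y_t\propto y_0\odot e^{A^\top X_t}.$$
An $x$-pair leaves $X$ unchanged and adds $h\hat y(x)$ to $Y$. So both histories are nonnegative between pairs. For nonnegative $X,Y$ define
$$P(X):=D-v|X|+\log\sum_jy_{0,j}e^{(A^\top X)_j},\qquad Q(Y):=D+v|Y|+\log\sum_ix_{0,i}e^{-(AY)_i}.$$
These potentials are mirror images of each other, and $P(0)=Q(0)=D$. Because $y_{0,j}\ge e^{-D}$,
$$0\le\mathrm{ex}(X)\le P(X)\le\mathrm{ex}(X)+D.\tag{4.1}$$
If $x$ is the strategy determined by $Y$, then for every $r\in\Delta_m$,
$$\mathrm{KL}(r\|x)=\mathrm{KL}(r\|x_0)-D+Q(Y)+r^\top AY-v|Y|\ \le\ Q(Y)+|Y|\,\mathrm{ex}(r).\tag{4.2}$$

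An *$x$-stage* with pullback $b$ and target $\tau$ is the sequence of $x$-pairs with pullback $b$ and steps $\pi(b,\tau)$.

**Lemma 4.1 (Effect of a stage).** Suppose an $x$-stage with total step $H$ starts from nonnegative histories $X,Y$ and takes $(x,Y)$ to $(x',Y')$. Then $X$ and $y$ are unchanged, $|Y'|=|Y|+H$, and
$$P(X+bx')+\tfrac bH\mathrm{KL}(r\|x')\le P(X+br)+\tfrac bH\mathrm{KL}(r\|x)\qquad\text{for all }r\in\Delta_m,\tag{4.3}$$
$$Q(Y')\le Q(Y)+\tfrac Hb\,P(X).\tag{4.4}$$

*Proof.* Since $y\propto y_0\odot e^{A^\top X}$, the function in (1.2) is
$$\Phi(r)=v+\frac{P(X+br)-P(X)}b,\qquad r\in\Delta_m.\tag{4.5}$$
So (4.3) follows from (3.1) and $\ell_i\le\Phi$.

For (4.4), let $\hat y_i:=\hat y(u_i)$ along the run. Then
$$\ell_i(r)=r^\top A\hat y_i-\tfrac1b\mathrm{KL}(\hat y_i\|y)\le r^\top A\hat y_i,$$
so the right side of (3.1) is at most $r^\top A(Y'-Y)$. The identity in (4.2) gives
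$$\mathrm{KL}(r\|x')-\mathrm{KL}(r\|x)=Q(Y')-Q(Y)+r^\top A(Y'-Y)-vH .$$
Hence (3.1) implies $Q(Y')-Q(Y)\le H(v-\Phi(x'))$. By (4.5) and $P\ge0$, this is at most $HP(X)/b$. ∎

### 4.2 Outgrowing the history

**Definition 4.2 (Phase).** Let $\tau,\lambda\ge1$ and $J:=\lfloor\log_5\tau\rfloor$. The *$x$-phase* with parameters $(\tau,\lambda)$ consists of $x$-stages $j=0,\dots,J$ with pullbacks and targets
$$b_j:=5^{j+1}\lambda\tau,\qquad\tau_j:=4^{-j}\tau .$$
The *$y$-phase* is its mirror image.

Note that $b_j\ge5$ and $\tau_j\ge1$, as §3 requires. Since $5^{1/p}<4$, Lemma 3.2 shows that the number of iterations in a phase is
$$\Theta\Big(\sum_{j\le J}\tau_jb_j^{1/p}\Big)=\Theta\big(\lambda^{1/p}\,\tau^{1/\nu}\big).\tag{4.6}$$

**Lemma 4.3 (Effect of a phase).** Suppose an $x$-phase with parameters $(\tau,\lambda)$ starts from nonnegative histories satisfying
$$|X|,|Y|\le8\tau,\qquad P(X)+Q(Y)\le E,$$
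where $E\ge D$. Then its final strategy $x'$ satisfies
$$\mathrm{ex}(x')\le 90E/\tau .$$
The phase leaves $X$ and $y$ unchanged, increases $|Y|$ by at most $4\tau$, and increases $Q$ by at most $P(X)/\lambda$.

*Proof.* Let $H_j\in[\tau_j,\rho\tau_j)$ be the total step of stage $j$. Then
$$\sum_jH_j\le\tfrac43\rho\tau\le4\tau,\qquad\sum_j\frac{H_j}{b_j}\le\frac1\lambda.\tag{4.7}$$
With Lemma 4.1, this proves the last sentence of the lemma. It also shows that $|Y|\le12\tau$ and $Q(Y)\le E$ at the start of every stage. By (4.1), $\mathrm{ex}(X)\le E$.

Let $x^{(j)}$ be the strategy after stage $j$, and $x^{(-1)}$ the strategy at the start of the phase. Define
$$\mu_j(r):=\frac{X+b_jr}{|X|+b_j},\qquad\varepsilon_j:=\mathrm{ex}\big(\mu_j(x^{(j)})\big).$$
Combine (4.3) with (4.1) and divide by $|X|+b_j$. This gives, for every $r\in\Delta_m$,
$$\varepsilon_j\le\mathrm{ex}(\mu_j(r))+\frac D{b_j}+\frac{\mathrm{KL}(r\|x^{(j-1)})}{H_j}.\tag{4.8}$$

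*The first stage.* Take $r=x^*$. Subadditivity gives $\mathrm{ex}(\mu_0(x^*))\le E/b_0$, and (4.2) gives $\mathrm{KL}(x^*\|x^{(-1)})\le E$. Hence
$$\varepsilon_0\le\frac{2E}{5\tau}+\frac E\tau .$$

*The later stages.* For $j\ge1$, take
$$r:=cX+(1-c|X|)\,x^{(j-1)},\qquad c:=\frac{b_j-b_{j-1}}{b_j\,(|X|+b_{j-1})}.$$
Then $r\in\Delta_m$, and
$$X+b_jr=\frac{|X|+b_j}{|X|+b_{j-1}}\big(X+b_{j-1}x^{(j-1)}\big).$$
Thus $\mu_j(r)=\mu_{j-1}(x^{(j-1)})$, and the first term in (4.8) equals $\varepsilon_{j-1}$.

This $r$ is close to the current strategy. If $X=0$, the two are equal. Otherwise, convexity of $\mathrm{KL}$ in its first argument, (4.2) and $c\le1/b_{j-1}$ give
$$\mathrm{KL}(r\|x^{(j-1)})\le c|X|\,\mathrm{KL}\Big(\tfrac X{|X|}\,\Big\|\,x^{(j-1)}\Big)\le c\big(|X|\,Q(Y)+|Y|\,\mathrm{ex}(X)\big)\le\frac{20\tau E}{b_{j-1}}\le\frac{20E}{5^j}.$$
Therefore
$$\varepsilon_j\le\varepsilon_{j-1}+\frac E\tau\Big(5^{-j-1}+20\,(4/5)^j\Big).$$
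Summing over $j$ yields $\varepsilon_J\le82E/\tau$.

*Removing the history.* The mixture $\mu_J(x^{(J)})$ gives the history weight at most $|X|/b_J$. This is at most $8/\tau$, because $b_J\ge\tau^2$. Since payoffs lie in $[0,1]$, it follows that
$$\mathrm{ex}(x^{(J)})\le\varepsilon_J+8/\tau\le90E/\tau .\qquad∎$$

### 4.3 Proofs of the main theorems

*Proof of Theorem 1.1.* Run an $x$-phase and then a $y$-phase, both with parameters $(\tau,1)$.

Initially $X=0$ and $Y=0$. So Lemma 4.3 applies with $E=2D$, and the $x$-player ends its phase with exploitability at most $180D/\tau$. At that point $X=0$, $|Y|\le4\tau$ and $P+Q\le3D$. By the mirror image of Lemma 4.3, the $y$-player ends its phase with exploitability at most $270D/\tau$, and $x$ is unchanged. The final gap is therefore at most $450D/\tau$.

By (4.6), the two phases use at most $C_0\tau^{1/\nu}$ iterations, for a universal $C_0$. If $T\ge C_0$, take $\tau:=(T/C_0)^\nu$ and fill any remaining iterations with zero stepsizes. If $T<C_0$, the claim holds because every gap is at most $1$. ∎

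*Proof of Theorem 1.2.* In epoch $k=1,2,\dots$, run an $x$-phase and then a $y$-phase with parameters $(2^k,k^2)$. Let $T_k$ be the time at which epoch $k$ ends. By (4.6),
$$T_k=\Theta\big(k^{2/p}\,2^{k/\nu}\big),$$
so $T_{k+1}\le CT_k$.

We check the hypotheses of Lemma 4.3 inductively. At the start of either phase of epoch $k$, each history has mass at most $4\sum_{i\le k}2^i\le8\cdot2^k$. Each phase of epoch $k$ multiplies $P+Q$ by at most $1+k^{-2}$. So at the start of every phase,
$$P+Q\le2D\prod_{k\ge1}(1+k^{-2})^2\le 2e^{\pi^2/3}D\le54D=:E.$$
Lemma 4.3 gives $\mathrm{Gap}(x_{T_k},y_{T_k})\le180E\cdot2^{-k}$. The stated rate follows, since $2^{-k}=O(T_k^{-\nu}k^{2\nu/p})$, $2\nu/p<1$ and $k=O(\log T_k)$.

It remains to prove convergence. Let $x^*$ be a limit point of $(x_{T_k})$. It is optimal, because the gaps tend to zero. Thus $(A^\top x^*)_j\le v$ for all $j$, and so $P(X+bx^*)\le P(X)$. By (4.3) and $P\ge0$, an $x$-stage increases $\mathrm{KL}(x^*\|x)$ by at most $HP(X)/b$. By (4.7),
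$$\mathrm{KL}(x^*\|x_{T_k})\le\mathrm{KL}(x^*\|x_{T_{k-1}})+E/k^2 .$$
The left side tends to zero along a subsequence, and the errors $E/k^2$ are summable. Hence it tends to zero along the whole sequence. Pinsker's inequality gives $x_{T_k}\to x^*$. The same argument applies to $y_{T_k}$. ∎

**Remark 4.4 (Size of the stepsizes).** In Theorem 1.1 every step $h$ is at most $1/5$, and every pullback is at most $5\tau^2=O(T^{2\nu})$. So the histories, and hence the log-weights, grow only polynomially in $T$.

## 5 General regularizers and domains

The obstruction in [5] applies to a broad class of optimistic follow-the-regularized-leader (FTRL) algorithms. The argument of §4 is similarly general, since only the acceleration in §3 needs the entropy.

Let $\mathcal X,\mathcal Y$ be compact convex sets in finite dimension, and let the payoff be bi-affine with values in $[0,1]$. After appending a constant coordinate $1$ to each strategy, write the payoff as $x^\top Ay$, and let $|X|$ denote that coordinate of $X$. Fix norms such that
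$$|(x-x')^\top A(y-y')|\le\|x-x'\|\,\|y-y'\|$$
for all feasible strategies. Let $R_x:\mathcal X\to[0,D]$ and $R_y:\mathcal Y\to[0,D]$ be continuous and $1$-strongly convex in these norms, with $D\ge1$. With histories as in §4.1, FTRL plays
$$x_t=\arg\min_{x\in\mathcal X}\{R_x(x)+x^\top AY_t\},\qquad y_t=\arg\max_{y\in\mathcal Y}\{X_t^\top Ay-R_y(y)\}.$$

**Theorem 5.1 (Last-iterate rate for FTRL).** For every $T\ge2$ there is a schedule, depending only on $T$, such that under the assumptions above,
$$\max_{y\in\mathcal Y}x_T^\top Ay-\min_{x\in\mathcal X}x^\top Ay_T\le\frac{CD\log^{3/2}T}{\sqrt T}.$$

*Proof.* Between pairs, the histories lie in the cones generated by $\mathcal X$ and $\mathcal Y$. On these cones define $\mathrm{ex}(X):=\max_yX^\top Ay-v|X|$ and
$$P(X):=D-v|X|+\max_y\{X^\top Ay-R_y(y)\},\qquad Q(Y):=D+v|Y|-\min_x\{R_x(x)+x^\top AY\}.$$
When $x$ is the strategy determined by $Y$, replace $\mathrm{KL}(r\|x)$ by
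$$G(r,Y):=R_x(r)-D+Q(Y)+r^\top AY-v|Y| .$$
This function is convex in $r$, vanishes at $r=x$, and is at least $\frac12\|r-x\|^2$. The bounds (4.1) and (4.2) continue to hold.

Define $\Phi$ by (4.5). An $x$-pair still preserves $X$. It replaces $Y$ by $Y^+=Y+h\hat y$, where $\hat y$ is the maximizer in $P(X+bx)$. Put $\ell(r):=\Phi(x)+(r-x)^\top A\hat y$. The definition of $P(X)$ gives $\ell(r)\le r^\top A\hat y$. The definition of $P(X+br)$ and the strong convexity of $R_y$ give
$$\ell(r)\le\Phi(r)\le\ell(r)+\tfrac b2\|r-x\|^2 .$$

Take $h=1/b$. The functions $h\ell(\cdot)+G(\cdot,Y)$ and $G(\cdot,Y^+)$ differ by a constant, and the latter vanishes at $x^+$. Hence, for all $r\in\mathcal X$,
$$h\ell(r)+G(r,Y)=h\ell(x^+)+G(x^+,Y)+G(r,Y^+)\ge h\Phi(x^+)+G(r,Y^+).$$
The choice $r=x$ shows that $\Phi(x^+)\le\Phi(x)$. Summing over a run with constant step $1/b$ therefore gives (3.1), with $G$ in place of $\mathrm{KL}$. So Lemma 4.1 holds for stages made of $\lceil b\tau\rceil$ such pairs.

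Use these stages in Definition 4.2, with $\lambda=1$ and targets $\tau_j:=5^{-j}\tau$. A phase now takes $O((J+1)\tau^2)$ iterations. In the proof of Lemma 4.3, the term $20(4/5)^j$ becomes $20$, and nothing else changes. So the conclusion becomes $\mathrm{ex}(x')\le(10+20J)E/\tau$. Finish as in Theorem 1.1, with $\tau$ a small constant multiple of $\sqrt{T/\log T}$. ∎

## 6 Discussion

A method that sums all of its past payoffs can still have a uniform last-iterate rate, provided that the weights in the sum may be negative. Several questions remain.

**The optimal exponent.** The value $\nu$ comes from accelerating only up to total step one. At longer scales, actions of exponentially small probability can become dominant, and the relative entropy is far from symmetric. We do not know whether other signed schedules let MWU approach the rate $1/T$. Lemma 2.1 shows only that they would need $\sum_t|\alpha_t\beta_t|=\Omega(T^2)$.

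**Guarantees at every time.** Theorem 1.2 controls geometrically spaced iterates. Can any schedule give MWU a game-independent bound that tends to zero along all iterates?

**Noise and nonlinear payoffs.** Observation 1.3 needs the pulled-back player to receive the same payoff vector twice. Independent noise breaks this, and so does a payoff that is nonlinear in that player's own strategy. It is open how much of the acceleration survives an approximate cancellation.
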